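\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\title{Max-Min Greedy Matchings in Bipartite Graphs \\ and Matroids: Three Fifths of the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\seq}{\subseteq}
\newcommand{\ra}{\rightarrow}
\newcommand{\eps}{\varepsilon}

\begin{document}

\maketitle

\begin{abstract}
A finite bipartite graph $G=(L,R,E)$ has exactly one greedy matching once
$L$ and $R$ are linearly ordered. We prove that $L$ can be ordered, in
polynomial time, so that the greedy matching has at least $3/5$ of the
maximum size for \emph{every} ordering of $R$. The best published constant
for this max-min greedy matching problem is $1/2+1/86 \approx 0.512$, due to
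Eden, Feige and Feldman. Our bound remains valid when the matched vertices
of $R$ have to be independent in a matroid that is given by a rank oracle.
Consequently, static item prices secure $3/5$ of the optimal welfare for
buyers with known matroid rank valuations, whatever their order of arrival.
If $R$ carries a preference relation with ties, then a single ordering
of $L$ achieves the factor $3/5$ for all preference thresholds and all ways
of breaking the ties. The proof applies a water-filling process to the same
graph over and over until it is nearly periodic, and then keeps one
occurrence of each vertex. We do not determine the optimal constant.
\end{abstract}

\section{Introduction} \label{sec:introduction}

Let $G=(L,R,E)$ be a bipartite graph whose two vertex sets carry linear
preference orderings. Go through $L$ from the most preferred vertex to the
least preferred one, and give each vertex its most preferred neighbor among
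those that are still free, if there is one. The result is the \emph{greedy
matching}. Exchanging the roles of $L$ and $R$ yields the same
matching~\cite{FGHHT2024}, and so does any interleaving of the two
procedures~\cite{S2024}.

Simon~\cite{S2024} showed that greediness costs nothing if we may choose
the ordering of $L$. Whenever $L$ can be saturated, a suitable ordering
makes the greedy matching saturate $L$ within the shortest possible initial
segment of $R$. This ordering is built from the ordering of $R$. In the
application that motivates~\cite{S2024}, however, $L$ is a concept class,
$R$ is the family of labeled samples, and the only natural preference is
that for smaller samples. The ordering among samples of equal size is
arbitrary. So what can an ordering of $L$ guarantee if the ties in $R$ are
broken afterwards, and in the worst possible way?

The core of this question is the case in which all of $R$ is tied. Let $\nu$
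denote the size of a maximum matching. We look for the largest constant
$\rho$ such that every bipartite graph has an ordering of $L$ whose greedy
matching has size at least $\rho\nu$ for all orderings of $R$. This is the
\emph{max-min greedy matching problem} of Eden, Feige and
Feldman~\cite{EFF2022}. Greedy matchings are maximal, so $\rho \ge 1/2$.

\begin{example}[\cite{CEFF2016}]
Let $G$ be the cycle of length $6$, so that $\nu=3$. For any ordering
of $L$, the first two vertices can be made to take the two neighbors of the
third one. Hence $\rho \le 2/3$.
\end{example}

The main theorem of~\cite{EFF2022} is $\rho \ge 1/2+1/86$. For Hamiltonian
graphs and for regular graphs of large degree, the same paper obtains
factors of about $5/9$. A random ordering achieves $1-1/e$ in expectation
if the other ordering is fixed in advance~\cite{KVV1990}. But it may achieve
only $1/2+o(1)$ if the other ordering is chosen in response~\cite{EFF2022}.
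Chan, Tang and Xue~\cite{CTX2024} reach $1-1/e$ in a fractional variant,
where vertices are cut into many pieces that are ordered separately.

\bigskip\noindent
We prove the following.
\begin{enumerate}
\item
We have $\rho \ge 3/5$, and an ordering with this guarantee can be computed
in polynomial time. The same is true if the matched vertices of $R$ must be
independent in a matroid given by a rank oracle. This is
Theorem~\ref{th:main}. Its proof occupies
Sections~\ref{sec:runs}--\ref{sec:bounds}.
\item
For a preference relation with ties on $R$, one ordering of $L$ achieves
the factor $3/5$ for all preference thresholds at once. In particular, every
concept class has an ordering such that, for each $k$ and each tie-breaking
among samples of equal size, the greedy matching teaches with at most $k$
examples at least $3/5$ as many concepts as any matching does. See
Section~\ref{subsec:ties}.
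\item
For buyers with known matroid rank valuations, there are static item prices
that secure $3/5$ of the optimal welfare under every order of arrival. See
Section~\ref{subsec:markets}.
\item
If the vertices of $R$ come in groups of at least $b \ge 2$ vertices with
identical neighborhoods, then a factor $1-1/e-O(1/b)$ can be guaranteed. See
Section~\ref{subsec:twins}.
\end{enumerate}
The exact value of $\rho$ is not settled here. In particular, we do not know
whether the factor $1-1/e$ can be guaranteed in all graphs.

The proof in~\cite{EFF2022} is based on path covers. Ours starts from an
arbitrary list of the vertices in $L$ and feeds it to a water-filling
process again and again. A small damping factor makes the process nearly
periodic. We then draw a water level at random and keep, for each vertex,
one round in which it comes close to that level. The occurrences that we
keep define the ordering. Its guarantee is a sum of one number per vertex,
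and these numbers do not depend on the ordering of $R$. For this reason we
may average over the water level although the adversary gets to see it.

\begin{description}
\item[Conventions:] Graphs, matroids and concept classes are finite.
We write $x' \succ x$ if $x'$ is preferred over $x$, that is, if $x'$ comes
first. We set $a^+=\max\{a,0\}$.
\end{description}

\section{Greedy Runs and Prices} \label{sec:runs}

Section~\ref{subsec:runs} introduces the matroid setting and states the main
theorem. Section~\ref{subsec:prices} explains how prices on $L$ certify that
an ordering is good against all adversaries.

\subsection{Greedy Runs} \label{subsec:runs}

A \emph{system} consists of a finite set $L$, a matroid on a set $R$ with
rank function $r$, and a set $N(x) \seq R$ of neighbors for each $x \in L$.
A \emph{matching} assigns distinct neighbors to some of the vertices in $L$
so that the assigned neighbors form an independent set. The maximum size of
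a matching is again denoted by $\nu$. Bipartite graphs are the systems in
which all subsets of $R$ are independent.

For $B \seq L$ and $Y,Y' \seq R$, we use the notation
\[
N(B)=\bigcup_{x \in B}N(x), \qquad r(Y \mid Y')=r(Y \cup Y')-r(Y'),
\]
\[
f(B)=r(N(B)), \qquad f(x \mid B)=r(N(x) \mid N(B)) .
\]
By submodularity, $r(Y \mid Y')$ is non-increasing in $Y'$. Hence
$f(x \mid B)$ is non-increasing in $B$. It vanishes if $x \in B$.

Let $\succ$ be a linear ordering of $L$. A \emph{run} for $\succ$ consists of
a set $J \seq R$, a set $A \seq L$ and, for each $x \in A$, a set
$Y_x \seq N(x)$ with $|Y_x| \le 1$, such that
\begin{equation} \label{eq:run}
N(x) \mbox{ is spanned by } J \cup \bigcup_{x' \in A:\, x' \succ x} Y_{x'}
\qquad \mbox{for every } x \in L \setminus A .
\end{equation}
Its \emph{size} is $|J|+|A|$.

The runs of main interest arise as follows. The vertices of $L$ arrive in
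the order $\succ$, and each of them picks an arbitrary neighbor outside the
span of the earlier picks, if there is one. Here $J$ is empty and $A$ is the
set of vertices that picked something. Thus, in a bipartite graph, the greedy
matching for $\succ$ and any ordering of $R$ is a run of the same size. The
additional freedom in the definition is needed only in
Section~\ref{subsec:ties}.

\begin{theorem} \label{th:main}
Every system has a linear ordering of $L$ for which each run has size at
least $\frac{3}{5}\nu$. Given a rank oracle, such an ordering can be computed
in deterministic polynomial time. In particular, $\rho \ge 3/5$.
\end{theorem}

We may assume that some matching saturates $L$. Indeed, let $L'$ be the set
of vertices matched by a maximum matching, which can be found by matroid
intersection~\cite{Sch2003}. If $L'$ is placed at the front, then each run
restricts to a run on $L'$ that is not larger. Until the end of
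Section~\ref{sec:bounds}, we therefore suppose that $n:=|L|=\nu \ge 1$.
This implies
\begin{equation} \label{eq:hall}
f(B) \ge |B| \qquad \mbox{for all } B \seq L .
\end{equation}

\subsection{Prices and Credits} \label{subsec:prices}

Given an ordering $\succ$ and \emph{prices} $p:L \ra (0,1]$, we define the
\emph{credit} of $x$ as
\[
\mathrm{cr}(x)=\int_0^{p(x)}
f\bigl(x \bigm| \{x' \succ x: p(x')>q\}\bigr)\,dq .
\]
The prices are not required to be monotone along the ordering.

\begin{lemma} \label{lem:prices}
Every run for $\succ$ has size at least
$\sum_{x \in L}\min\{p(x),\mathrm{cr}(x)\}$.
\end{lemma}

\begin{proof}
Fix a run and a number $q \in (0,1)$. Set
\[
B=\{x: p(x)>q\}, \qquad B_x=\{x' \in B: x' \succ x\}, \qquad
Y=J \cup \bigcup_{x \in A \setminus B}Y_x .
\]
For each $x \in B$, the difference
\[
r\bigl(N(x) \mid N(B_x)\bigr)-r\bigl(N(x) \mid N(B_x) \cup Y\bigr)
\]
is non-negative. The sum of these differences telescopes to
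\[
r(N(B))-r(N(B) \mid Y) \le r(Y) \le |J|+|A \setminus B| .
\]
If $x \in B \setminus A$, then $N(B_x) \cup Y$ spans $N(x)$
by~(\ref{eq:run}), so that the difference for $x$ equals $f(x \mid B_x)$.
Hence
\[
\sum_{x \in B \setminus A}f(x \mid B_x) \le |J|+|A \setminus B| .
\]
Integration over $q$ gives
$\sum_{x \notin A}\mathrm{cr}(x) \le |J|+\sum_{x \in A}(1-p(x))$. Therefore
$|J|+|A| \ge \sum_{x \in A}p(x)+\sum_{x \notin A}\mathrm{cr}(x)$.
\end{proof}

Splitting the value of a matched edge into $p(x)$ and $1-p(x)$ is familiar
from the analysis of random orderings in~\cite{DJK2013}, and so are the
exponential prices used below. There the prices are independent, and the
bound holds in expectation for a fixed adversary. We need one price vector
for which the vertices have enough credit simultaneously.

\section{Nearly Periodic Sweeps} \label{sec:sweeps}

In Section~\ref{subsec:sweep}, we define a water-filling pass through $L$ and
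find a start vector that it almost reproduces. In Section~\ref{subsec:cut},
we extract orderings and prices from this pass. Throughout, we fix an
arbitrary enumeration of $L$ and numbers
\[
0<\eps \le \frac{1}{1000}, \qquad \kappa=1-\eps, \qquad
\mu=1+\eps-\eps^2, \qquad \lambda=1+\eps .
\]

\subsection{Sweeps} \label{subsec:sweep}

Let $\ell \in \mathbb{R}^L$ be a vector of \emph{levels}. The \emph{profile}
of $x$ at $\ell$ is the function
\[
h(z)=f\bigl(x \bigm| \{x' \in L: \ell(x')>z\}\bigr), \qquad z \in \mathbb{R} .
\]
It is non-decreasing and integer-valued. It vanishes for $z<\ell(x)$, and it
equals $d:=f(\{x\}) \ge 1$ for $z \ge \max\ell$. Thus
$h(z)=|\{j: z_j \le z\}|$ for certain \emph{jump points}
\[
\ell(x) \le z_1 \le \ldots \le z_d \le \max\ell .
\]
In a bipartite graph there is one jump point for each $y \in N(x)$, namely
the highest level of a neighbor of $y$. It may be pictured as the height of
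the water in $y$.

To \emph{raise} $x$ means to replace $\ell(x)$ by the solution $T$ of
\begin{equation} \label{eq:raise}
\int_{-\infty}^{T}h(z)\,e^{z-T}\,dz
=\sum_{j=1}^{d}\bigl(1-e^{z_j-T}\bigr)^+=\kappa .
\end{equation}
The sum is continuous in $T$, vanishes up to $z_1$, and increases strictly
towards $d$ afterwards. So the solution exists and is unique. It satisfies
\begin{equation} \label{eq:step}
\kappa/|R| \le T-z_1 \le \ln(1/\eps) .
\end{equation}
A \emph{sweep} raises each vertex once, following the fixed enumeration. We
denote the result of a sweep that starts at $\ell$ by $F(\ell)$.

\begin{lemma} \label{lem:periodic}
There is a vector $t \in (0,\infty)^L$ such that, componentwise,
\begin{equation} \label{eq:periodic}
\mu t \le F(t) \le \lambda t .
\end{equation}
It can be found with $O(\eps^{-1}\log(n|R|/\eps))$ sweeps.
\end{lemma}

\begin{proof}
Increasing some levels can only decrease a profile, and hence can only
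increase the jump points and the solution of~(\ref{eq:raise}). Adding a
constant to all levels adds the same constant to all these numbers. So $F$ is
monotone and commutes with the addition of constants. It follows that
$\|F(\ell)-F(\ell')\|_\infty \le \|\ell-\ell'\|_\infty$.

Put $\lambda_0=(\mu+\lambda)/2$. The map $F/\lambda_0$ is a contraction and
has a fixed point $t^*$. By~(\ref{eq:step}), each component of
$(\lambda_0-1)t^*=F(t^*)-t^*$ is at least $\kappa/|R|$. Hence each component
of $t^*$ is at least $1/|R|$. Moreover,
$\lambda_0\|t^*\|_\infty \le \|F(0)\|_\infty+\|t^*\|_\infty$ and
$\|F(0)\|_\infty \le n\ln(1/\eps)$. Hence
$\|t^*\|_\infty \le 2n\eps^{-1}\ln(1/\eps)$.

Suppose that $\|t-t^*\|_\infty \le \eps^2/(12|R|)$. Then
$t(x) \ge 1/(2|R|)$ and
\[
|F(t)(x)-\lambda_0t(x)| \le \frac{\eps^2}{4|R|} \le \frac{\eps^2}{2}\,t(x)
\]
for every $x$, which is~(\ref{eq:periodic}). Iterating $F/\lambda_0$ from the
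zero vector reaches this accuracy within the stated number of sweeps.
\end{proof}

Raising a vertex is a variant of the water-filling step from online
matching~\cite{KP2000}; see~\cite{HJPSZ2024} for water-filling under matroid
constraints. The first paragraph of the proof uses a standard fact about
monotone maps~\cite{CT1980}.

From now on, we fix $t$ as in Lemma~\ref{lem:periodic} and consider the sweep
that starts at $t$. Let $h_x$ be the profile of $x$ just before $x$ is raised,
and let $T_x=F(t)(x)$. The positive numbers among the differences $T_x-z_j$
are called the \emph{depths} of $x$ and are denoted by $a_{x,j}$. The
\emph{period} and the \emph{mass} of $x$ are
\[
P_x=\eps T_x \qquad \mbox{and} \qquad
m_x=\sum_j a_{x,j}=\int_{-\infty}^{T_x}h_x(z)\,dz .
\]
From~(\ref{eq:raise}) and~(\ref{eq:periodic}), we get
\begin{equation} \label{eq:depths}
\sum_j\bigl(1-e^{-a_{x,j}}\bigr)=\kappa \qquad \mbox{and} \qquad
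0<a_{x,j} \le T_x-t(x) \le P_x .
\end{equation}
The next lemma says that long periods are accompanied, on average, by large
masses. It is here that we use the full strength of~(\ref{eq:hall}).

\begin{lemma} \label{lem:mass}
Every non-decreasing function $\gamma:(0,\infty) \ra [0,1]$ satisfies
\[
\sum_{x \in L}\gamma(P_x)\,\frac{m_x}{P_x}
\ge (1-3\eps)\sum_{x \in L}\gamma(P_x/\lambda) .
\]
\end{lemma}

\begin{proof}
Let $\Phi(z)=f(\{x: T_x>z\})$. Fix $z>0$ and follow the value of $f$ on the
set of vertices whose current level exceeds $z$. When $x$ is raised, this
value grows by $h_x(z)$ if $T_x>z$, and it is unchanged otherwise. Since
$t(x)>z$ implies $T_x>\mu z$, we obtain
\[
\sum_{x:\,T_x>z}h_x(z)=\Phi(z)-f(\{x: t(x)>z\}) \ge \Phi(z)-\Phi(\mu z) .
\]
A vertex that contributes to the sum has $t(x) \le z<T_x$, and hence
$T_x \le \lambda z$. For such a vertex,
$\gamma(P_x)/P_x \ge \gamma(\eps z)/(\eps\lambda z)$. Therefore
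\begin{equation} \label{eq:mass}
\sum_{x \in L}\gamma(P_x)\,\frac{m_x}{P_x} \ge \frac{1}{\eps\lambda}
\int_0^\infty\bigl(\Phi(z)-\Phi(\mu z)\bigr)\,\gamma(\eps z)\,\frac{dz}{z} .
\end{equation}
Write $\Phi(z)=|\{j: Z_j>z\}|$ with $Z_1 \ge \ldots \ge Z_{f(L)}>0$.
By~(\ref{eq:hall}), we have $f(L) \ge n$ and, for $j \le n$, the number $Z_j$
is at least the $j$-th largest of the $T_x$. So the integral
in~(\ref{eq:mass}) equals
\[
\sum_j\int_{Z_j/\mu}^{Z_j}\gamma(\eps z)\,\frac{dz}{z}
\ge \ln\mu \cdot \sum_j\gamma(\eps Z_j/\lambda)
\ge \ln\mu \cdot \sum_{x \in L}\gamma(P_x/\lambda) .
\]
Finally, $\ln\mu \ge (\mu-1)/\lambda$ gives
$\ln\mu/(\eps\lambda) \ge (1-\eps)/\lambda^2 \ge 1-3\eps$.
\end{proof}

\subsection{From Sweeps to Orderings} \label{subsec:cut}

The \emph{gain} of $x$ at the \emph{cut} $\theta \in \mathbb{R}$ is
\[
g_x(\theta)=\int_{-\infty}^{\min\{T_x,\theta\}}h_x(z)\,e^{z-\theta}\,dz .
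\]
For $s \ge 0$, we have
\begin{equation} \label{eq:gain}
g_x(T_x+s)=\kappa e^{-s} \qquad \mbox{and} \qquad
g_x(T_x-s)=\sum_j\bigl(1-e^{s-a_{x,j}}\bigr)^+ .
\end{equation}
Both expressions equal $\kappa$ at $s=0$ and are non-increasing in $s$.

Imagine that the sweep is repeated in rounds $k \in \mathbb{Z}$ and that the
cut in round $k$ is $\theta\lambda^{-k}$. According to the next lemma, each
vertex may choose its favorite round without regard to the others.

\begin{lemma} \label{lem:cut}
Let $\theta>0$ and $k:L \ra \mathbb{Z}$ be arbitrary, and set
$\theta_x=\theta\lambda^{-k(x)}$. Order $L$ by increasing $k(x)$, breaking
ties by the fixed enumeration. Then every run for this ordering has size at
least $\sum_{x \in L}g_x(\theta_x)$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:prices} with $p(x)=\min\{1,e^{T_x-\theta_x}\}$.
By~(\ref{eq:gain}), we have $p(x) \ge g_x(\theta_x)$. It remains to prove that
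$\mathrm{cr}(x) \ge g_x(\theta_x)$. Let $\ell$ be the level vector just
before $x$ is raised.
\begin{description}
\item[Claim:]
If $z<\theta_x$, $x' \succ x$ and $p(x')>e^{z-\theta_x}$, then $\ell(x')>z$.
\end{description}
The hypothesis implies $z-\theta_x<T_{x'}-\theta_{x'}$. If $k(x')=k(x)$, then
$x'$ is raised before $x$, and so $\ell(x')=T_{x'}>z$. If $k(x')<k(x)$, then
$\theta_{x'} \ge \lambda\theta_x$, and~(\ref{eq:periodic}) yields
\[
\lambda(z-\theta_x)<z-\theta_x<T_{x'}-\theta_{x'}
\le \lambda\bigl(t(x')-\theta_x\bigr) .
\]
Thus $z<t(x') \le \ell(x')$, and the claim is proved.

It follows that
$f(x \mid \{x' \succ x: p(x')>e^{z-\theta_x}\}) \ge h_x(z)$ for all
$z<\theta_x$. The substitution $q=e^{z-\theta_x}$ in the definition of the
credit now gives $\mathrm{cr}(x) \ge g_x(\theta_x)$.
\end{proof}

We choose $\theta=\lambda^u$ with $u \in [0,1)$. The best gain available
to $x$ is then
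\[
g_x^*(u)=\max_{k \in \mathbb{Z}}\,g_x(\lambda^{u-k}) .
\]
It is attained at one of the two cuts next to $T_x$. In order to estimate it,
we set
\[
v_x(s)=\max\Bigl\{e^{s-P_x},\ \sum_j\bigl(1-e^{s-a_{x,j}}\bigr)^+\Bigr\}
\qquad \mbox{and} \qquad
V_x=\frac{1}{P_x}\int_0^{P_x}v_x(s)\,ds .
\]

\begin{lemma} \label{lem:average}
Let $w$ be the fractional part of $\log_\lambda T_x-u$. Then
$g_x^*(u) \ge v_x(wP_x)-\eps$. In particular,
$\int_0^1 g_x^*(u)\,du \ge V_x-\eps$.
\end{lemma}

\begin{proof}
The numbers $T_x\lambda^{-w}$ and $T_x\lambda^{1-w}$ are among the available
cuts. The first lies below $T_x$ by at most $T_xw\ln\lambda \le wP_x$. The
second lies above $T_x$ by at most $(1-w)P_x$, because
$\lambda^{1-w} \le 1+(1-w)\eps$. Now apply~(\ref{eq:gain}). For the second
assertion, note that $w$ is uniformly distributed in $[0,1)$ if $u$ is.
\end{proof}

\section{Bounds on the Size of Runs} \label{sec:bounds}

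We always have $V_x \ge (1-e^{-P_x})/P_x$, and this equals $1-1/e$ for
$P_x=1$. Longer periods are the difficulty. By Lemma~\ref{lem:mass}, they come
with large masses. A vertex of large mass has large depths, and so it profits
from the second term in $v_x$. Section~\ref{subsec:single} quantifies this
compensation, and Section~\ref{subsec:proof} completes the proof of
Theorem~\ref{th:main}.

\subsection{The Gain of a Single Vertex} \label{subsec:single}

Consider the following four constants and overlapping ranges:
\begin{equation} \label{eq:table}
\begin{array}{c|cccc}
\gamma & 0 & 0.235 & 1/3 & 1 \\ \hline
\mbox{range of } P & (0,\,1.125] & [1.12,\,1.29] & [1.28,\,1.75] & [1.74,\,\infty)
\end{array}
\end{equation}
Let $\gamma^*(P)$ be the listed constant if $P$ lies in only one range, and
interpolate linearly on the three overlaps. The function $\gamma^*$ is
non-decreasing, has Lipschitz constant at most $67$, and is constant
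on $[1.75,\infty)$.

\begin{lemma} \label{lem:single}
Every $x \in L$ satisfies
\[
V_x \ge \frac{3}{5}+\gamma^*(P_x)\Bigl(\frac{m_x}{P_x}-1\Bigr) .
\]
\end{lemma}

\begin{proof}
We drop the index $x$. The expression
\[
D=PV-\tfrac{3}{5}P-\gamma(m-P)
\]
is affine in $\gamma$. So it is enough to prove $D \ge 0$ for each constant
$\gamma$ in~(\ref{eq:table}) and all $P$ in its range. For $\gamma=0$, this
follows from the concavity of $1-e^{-P}$ and from $1-e^{-1.125}>0.675$. In the
other cases we have $P \ge 1.12$, and hence $\beta:=e^{-P}<1/3$.

\medskip\noindent
\emph{Reduction to a single depth.} Put $\alpha_j=1-e^{-a_j}$.
By~(\ref{eq:depths}), we have $\sum_j\alpha_j=\kappa$ and
$\alpha_j \le 1-\beta$. Define
\[
H(\tau)=\sum_j(\alpha_j-\tau)^+ \qquad \mbox{and} \qquad
\varphi(\alpha)=-\ln(1-\alpha)-\alpha
=\int_0^1\frac{(\alpha-\tau)^+}{(1-\tau)^2}\,d\tau .
\]
For $\tau=1-e^{-s}$, we have $v(s)=e^s\max\{\beta,H(\tau)\}$. Also
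$a_j=\alpha_j+\varphi(\alpha_j)$. Since $H$ vanishes on $[1-\beta,1]$, we
obtain
\[
PV=1-\beta+\int_0^1\frac{(H(\tau)-\beta)^+}{(1-\tau)^2}\,d\tau
\qquad \mbox{and} \qquad
m \le 1+\int_0^1\frac{H(\tau)}{(1-\tau)^2}\,d\tau .
\]
Therefore
\begin{equation} \label{eq:D}
D \ge 1-\beta-\tfrac{3}{5}P+\gamma(P-1)
+\int_0^1\frac{(H(\tau)-\beta)^+-\gamma H(\tau)}{(1-\tau)^2}\,d\tau .
\end{equation}

As $H(0)=\kappa>\beta$, there is a unique $\sigma>0$ with $H(\sigma)=\beta$.
We claim that $\sigma \le 1-2\beta$. If just one $\alpha_j$ exceeds $\sigma$,
then $\sigma+\beta=\alpha_j \le 1-\beta$. If at least two do, then
$\beta \le 1-2\sigma$, and so $\sigma \le (1-\beta)/2 \le 1-2\beta$.

Let $H_0(\tau)=(\sigma+\beta-\tau)^+$. The slope of $H$ is at most $-1$
wherever $H$ is positive. Hence $H \ge H_0 \ge \beta$ on $[0,\sigma]$ and
$H \le H_0 \le \beta$ on $[\sigma,1]$. The function
$\eta \mapsto (\eta-\beta)^+-\gamma\eta$ is non-increasing below $\beta$ and
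non-decreasing above $\beta$. So the integral in~(\ref{eq:D}) does not grow
when $H$ is replaced by $H_0$. This gives
\[
D \ge Q(P,\sigma):=1-\beta-\tfrac{3}{5}P+\gamma(P-1)
+\varphi(\sigma)-\gamma\varphi(\sigma+\beta) .
\]

\medskip\noindent
\emph{Positivity of $Q$.} We show that $Q>0$ whenever $P$ is in the range
of $\gamma$ and $0 \le \sigma \le 1-2\beta$. On the boundary curve
$\sigma=1-2\beta$, we find
\[
Q(P,1-2\beta)=\tfrac{2}{5}P-\ln 2+(1-\gamma)e^{-P} .
\]
This increases with $P$, because $e^{-P}<2/5$. At the left ends of the three
ranges, it exceeds $0.004$, $0.004$ and $0.002$, respectively. Thus $Q>0$ on
the boundary curve.

The derivative $\partial Q/\partial\sigma$ has the same sign as
\begin{equation} \label{eq:quadratic}
(1-\gamma)\,\sigma\,(1-\beta-\sigma)-\gamma\beta .
\end{equation}
For $\gamma=1$ it is negative, and we are done. For the two remaining
constants, (\ref{eq:quadratic}) is a concave quadratic that is negative
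at $\sigma=0$. So, for fixed $P$, the minimum of $Q$ is attained on the
boundary curve or at the smaller root $\sigma_0$ of~(\ref{eq:quadratic}).

For fixed $\sigma$, the function $Q$ is concave in $P$, since $\varphi$ is
convex and increasing and $e^{-P}$ is convex. The admissible values of $P$
form an interval. Each end of this interval lies on the boundary curve or is
an end of the range of $\gamma$. Only four cases are therefore left:
\[
\begin{array}{cc|ccc}
\gamma & P & \beta & \sigma_0 & Q(P,\sigma_0) \\ \hline
0.235 & 1.12 & 0.32628 & 0.22177 & 0.00104 \\
0.235 & 1.29 & 0.27527 & 0.14615 & 0.00118 \\
1/3   & 1.28 & 0.27804 & \mbox{no real root} & \mbox{--} \\
1/3   & 1.75 & 0.17377 & 0.12367 & 0.01604
\end{array}
\]
The entries are rounded to five decimals. All values of $Q$ are positive.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}} \label{subsec:proof}

\begin{proof}
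We first note that $\gamma^*(P)-\gamma^*(P/\lambda) \le 120\eps$ for
all $P>0$. Indeed, the difference is zero if $P/\lambda \ge 1.75$, and it is
at most $67 \cdot 1.75\,\eps$ otherwise. Hence Lemma~\ref{lem:mass} implies
\[
\sum_{x \in L}\gamma^*(P_x)\Bigl(\frac{m_x}{P_x}-1\Bigr) \ge -123\,\eps n .
\]
Together with Lemmas~\ref{lem:average} and~\ref{lem:single}, this gives
\begin{equation} \label{eq:total}
\int_0^1\sum_{x \in L}g_x^*(u)\,du \ge \sum_{x \in L}(V_x-\eps)
\ge \frac{3n}{5}-124\,\eps n .
\end{equation}
Choose $\eps=1/(1000n)$. Then some $u$ satisfies
$\sum_x g_x^*(u)>(3n-1)/5$. Let each vertex choose a round in which it
attains $g_x^*(u)$. By Lemma~\ref{lem:cut}, every run for the resulting
ordering has size greater than $(3n-1)/5$. The size is an integer, so it is
at least $3n/5$.

We turn to the running time. Lemma~\ref{lem:periodic} needs
$O(n\log(2n|R|))$ sweeps, and each sweep needs $O(n^2)$ evaluations of the
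rank function. It is enough to try the $1000n$ values
$u \in \{0,\eps,2\eps,\ldots,1-\eps\}$. To see this, observe that $v_x$ has
total variation at most $2$ on $[0,P_x]$, being the maximum of two monotone
functions with values in $[0,1]$. So, by the first part of
Lemma~\ref{lem:average}, averaging over this grid lowers the bound
in~(\ref{eq:total}) by at most $2\eps n$. The total loss is then $0.126$,
whereas any loss below $0.2$ is affordable.

This margin also covers numerical errors. Raising a vertex does not enlarge
errors in the maximum norm, and the gains are $O(|R|)$-Lipschitz in the cut,
the level $T_x$ and the jump points. Inverse polynomial precision is therefore
sufficient throughout.
\end{proof}

\section{Ties, Markets and Twins} \label{sec:consequences}

In Section~\ref{subsec:ties}, we return to preference relations with ties
and to teaching. Section~\ref{subsec:markets} concerns posted prices.
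Section~\ref{subsec:twins} improves the constant for graphs in which the
vertices of $R$ have many copies.

\subsection{Preferences with Ties} \label{subsec:ties}

Let $G=(L,R,E)$ be a bipartite graph, and let $R$ be partitioned into classes
$R_1,\ldots,R_d$ of decreasing preference. A \emph{tie-breaking} is a linear
ordering of $R$ in which $R_i$ precedes $R_j$ whenever $i<j$. Let $\nu_k$ be
the maximum size of a matching between $L$ and
$R_{\le k}:=R_1 \cup \ldots \cup R_k$.

\begin{theorem} \label{th:ties}
One can compute in polynomial time an ordering of $L$ such that, for every
tie-breaking and every $k$, the greedy matching covers at least
$\frac{3}{5}\nu_k$ vertices of $R_{\le k}$.
\end{theorem}

\begin{proof}
Start with the empty matching and, for $k=1,\ldots,d$, enlarge it along
augmenting paths until it is maximum between $L$ and $R_{\le k}$. Matched
vertices stay matched. So the final matching covers exactly $\nu_k$ vertices
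of $R_{\le k}$ for every $k$. Let $L_j$ be the set of vertices that it matches
into $R_j$. Order $L_j$ by applying Theorem~\ref{th:main} to the subgraph
$G_j$ induced by $L_j \cup R_j$. List $L_1,\ldots,L_d$ in this sequence and
append the rest of $L$.

Consider the greedy matching for any tie-breaking. Let $J_j$ be the set of
vertices in $R_j$ that are matched to $L_1 \cup \ldots \cup L_{j-1}$. Let
$A_j$ be the set of vertices in $L_j$ that are matched into $R_{\le j}$. For
$x \in A_j$, let $Y_x$ consist of the partner of $x$ if this partner lies
in $R_j$, and let $Y_x$ be empty otherwise. A vertex in $L_j \setminus A_j$
finds all of its neighbors in $R_j$ taken when its turn comes. So we have
defined a run in $G_j$, and $|J_j|+|A_j| \ge \frac{3}{5}|L_j|$.

Now sum over $j \le k$. Only matching edges that end in $R_{\le k}$ are
counted. None is counted twice, because an edge between $L_i$ and $R_j$ is
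counted in $J_j$ if $i<j$ and in $A_i$ if $i \ge j$.
\end{proof}

Without ties, the ordering in this proof is the one used in~\cite{S2024},
where $L$ inherits its ordering from an optimal matching. With a single
class, we are back at the problem of~\cite{EFF2022}.

Recall that the \emph{consistency graph} of a concept class $C$ joins each
concept to the labeled samples that it is consistent with. Grouping the
samples by size, we obtain:

\begin{corollary}
Every finite concept class $C$ has a linear ordering with the following
property. Order the samples by increasing size, with arbitrary tie-breaking.
If some $K$ concepts can be assigned distinct consistent samples of size at
most $k$, then the greedy matching in the consistency graph assigns samples
of size at most $k$ to at least $3K/5$ concepts.
\end{corollary}

\subsection{Static Prices} \label{subsec:markets}

Let $L$ be a set of items and $I$ a finite set of buyers. The value of a
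bundle $B \seq L$ for buyer $i$ is $r_i(B)$, where $r_i$ is the rank function
of a matroid on $L$. The seller knows these functions and posts one price
per item. The buyers then arrive in an adversarial order. Each of them takes
a bundle of unsold items that maximizes value minus price. The \emph{welfare}
is the sum of the values of these bundles.

\begin{corollary} \label{cor:markets}
For matroid rank valuations, there are static item prices that secure at
least $3/5$ of the optimal welfare under every order of arrival. They can be
computed in polynomial time from value oracles.
\end{corollary}

\begin{proof}
Let $R=L \times I$ carry the direct sum of the buyers' matroids, and put
$N(x)=\{x\} \times I$. Then $\nu$ is the optimal welfare. Post prices from
$(0,1)$ that increase strictly along the ordering of Theorem~\ref{th:main}.
Each buyer has a unique best bundle, namely the cheapest basis of the unsold
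items. So the welfare is the number of items sold. If an item is never sold,
then every buyer's bundle contains a set of cheaper items that spans it in
that buyer's matroid. Thus the outcome is a run with $J=\emptyset$, in which
$A$ is the set of sold items and $Y_x=\{(x,i)\}$ for the buyer $i$ of $x$.
\end{proof}

The factor $1/2$ is available for all submodular valuations~\cite{FGL2015}.
The factor $1/2+1/86$ from~\cite{EFF2022} applies when all buyers have
matroids of rank one.

\subsection{Graphs with Twins} \label{subsec:twins}

For an integer $b \ge 2$, let
\[
M_b=b\ln\frac{b}{b-1} \qquad \mbox{and} \qquad
\rho_b=\frac{1-e^{-M_b}}{M_b}=1-\frac{1}{e}-O\Bigl(\frac{1}{b}\Bigr) .
\]
We have $\rho_b>3/5$ for $b \ge 5$.

\begin{theorem}
Let $G=(L,R,E)$ be a bipartite graph in which each vertex of $R$ shares its
neighborhood with at least $b-1$ other vertices of $R$. Then $L$ has an
ordering whose greedy matching has size at least $\rho_b\nu$ for every
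ordering of $R$.
\end{theorem}

\begin{proof}
The hypothesis survives the deletion of vertices from $L$, so we may again
assume that $\nu=|L|=n$. Each depth of a vertex $x$ occurs at least $b$ times.
By~(\ref{eq:depths}), it follows that $1-e^{-a_{x,j}} \le 1/b$. As
$a/(1-e^{-a})$ increases with $a$, we get $m_x \le M_b$.

Fix $0<\rho'<\rho_b$, and choose $P'>M_b$ with $(1-e^{-P'})/P' \ge \rho'$.
Since $V_x \ge (1-e^{-P_x})/P_x$, the inequality
\[
V_x \ge \rho'+\gamma \cdot \Bigl(\frac{m_x}{P_x}-1\Bigr)
\]
holds with $\gamma=0$ if $P_x \le P'$, and with $\gamma=\rho'$ if
$P_x \ge M_b$. Linear interpolation on $[M_b,P']$ gives a non-decreasing
Lipschitz function that is eventually constant and does not depend on $\eps$.
Use it in place of $\gamma^*$ in Section~\ref{subsec:proof}. This yields an
ordering for which all runs have size at least $(\rho'-O(\eps))n$. There are
only finitely many orderings, so we may let $\eps \ra 0$ and then
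$\rho' \ra \rho_b$.
\end{proof}

\end{document}
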